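\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{$L^2$-Wasserstein contraction for Euler schemes via occupation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Liu, Majka and Monmarch\'e that the
Euler scheme of a diffusion contracts a weighted quadratic transport cost,
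provided that the drift is contractive at infinity and the diffusivity is
large. Our weight is the expected time that the chain spends in the
non-contractive region during a short time window. Its drift inequality is a
telescoping sum, and the only estimate needed is an elementary bound on the law
of the chain at a single time. The resulting range of step sizes does not depend
on the diffusivity, and the argument extends to interacting particles. We also
recover the original formulation, with compactly supported weights and the
original thresholds, and replace the piecewise construction of such weights by
one formula.
\end{abstract}

\maketitle

\section{Introduction}

A Markov kernel $Q$ on $\R^d$ is a weak $L^p$-Wasserstein contraction if, for
some $M\ge1$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:weak}
\W_p(\mu Q^k,\nu Q^k)\le M(1-\varepsilon)^k\,\W_p(\mu,\nu)
\end{equation}
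for all $k\ge1$ and all probability measures $\mu,\nu$. We are concerned with
the kernel of the Euler scheme
\begin{equation}\label{eq:chain}
X_{k+1}=X_k+\delta b(X_k)+\sqrt{2\delta T}\,Z_{k+1},
\end{equation}
with step size $\delta>0$, diffusivity $T>0$ and independent standard Gaussian
vectors $Z_k$, when the drift $b$ is contractive only outside a ball $B$.

For $p=1$, coupling arguments give contraction at every diffusivity, both for
the underlying diffusion \cite{Eberle} and for its discretisations
\cite{EM,HMW}. For $p\ge2$ and large $T$, Monmarch\'e \cite{M23} obtained
contraction for the diffusion by combining the synchronous coupling with a
weighted cost, which for $p=2$ reads
\begin{equation}\label{eq:rho}
\rho(x,y)=|x-y|^2\bigl(T+\kappa(x)+\kappa(y)\bigr).
\end{equation}
He later gave a spectral criterion in terms of a Feynman--Kac operator
\cite{M26}. For gradient drifts in continuous time, Lu \cite{Lu} has recently
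removed the condition on $T$ by means of uniform functional inequalities.

The chain \eqref{eq:chain} was treated by Liu, Majka and Monmarch\'e
\cite[Theorem 2.2 and Corollary 2.3]{LMM}, whose approach was extended to
modified schemes by Bao and Hao \cite{BH}. Most of the proof in \cite{LMM} is
spent on the weight $\kappa$. A radial function is glued together from three
pieces. Its Gaussian average is bounded in $B$ by chi-square tail estimates, and
elsewhere by a concavity argument. The drift is then added as a perturbation, in
three separate regions.

The purpose of this paper is to show that these steps can be skipped if the
weight is defined by the chain itself. We need a bounded function that decreases
on average in $B$ and hardly increases elsewhere. The expected number of visits
to $B$ before time $n$ has this property, because
\begin{equation}\label{eq:telescope}
(Q-I)\sum_{k=0}^{n-1}Q^k\one_B=Q^n\one_B-\one_B,
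\end{equation}
and because at high diffusivity the chain is unlikely to be in $B$ at time $n$,
wherever it starts. The latter fact follows in a few lines by conditioning on
the bridge of the noise.

The cost \eqref{eq:rho} and its use with the synchronous coupling
(Proposition \ref{prop:coupling} below) come from \cite{M23,LMM}. Sums such as
\eqref{eq:telescope} are a standard source of Lyapunov functions \cite{MT}.
Controlling a multiplicative functional by short-time occupation bounds goes
back to Khas'minskii \cite{Kh}, and underlies the study of Ricci curvature in
the Kato class \cite{BG,CMT}. The related idea of taking a Feynman--Kac
eigenfunction as the weight is sketched in \cite[Section 5]{M23}; see
\cite[Remark 3]{M26}. Our contribution is to observe that the finite sum in
\eqref{eq:telescope} already suffices, and that it can be handled by elementary
means.

Section \ref{sec:main} contains the statements. The proof of the contraction
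occupies Sections \ref{sec:proof} and \ref{sec:density}, and uses nothing from
the two later sections. Section \ref{sec:compact} treats the particular class of
weights used in \cite{LMM}, and Section \ref{sec:particles} treats particle
systems. No result from the works cited above is assumed.

\section{Main results}\label{sec:main}

For a Borel cost $\rho\ge0$ and $\mu,\nu\in\mathcal P(\R^d)$, let
$\W_{1,\rho}(\mu,\nu)\in[0,\infty]$ be the infimum of the integral of $\rho$
over all couplings of $\mu$ and $\nu$. The cost $|x-y|^2$ gives $\W_2^2$. We
write $Q$ for the kernel of \eqref{eq:chain}, $Z$ for a standard Gaussian vector
in $\R^d$, and $\vol$ for the Lebesgue measure.

\subsection{Contraction for a single Euler scheme}
Our hypotheses are those of \cite{LMM}.

\begin{assumption}\label{as:lip}
For some $L_b>0$, we have $|b(x)-b(y)|\le L_b|x-y|$ for all $x,y\in\R^d$.
\end{assumption}

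\begin{assumption}\label{as:contr}
For some $R,c,K>0$, with $B:=\{x\in\R^d:|x|<R\}$, we have
\[
\langle x-y,b(x)-b(y)\rangle\le
\begin{cases}
K|x-y|^2&\text{if $x$ and $y$ both lie in }B,\\
-c|x-y|^2&\text{otherwise.}
\end{cases}
\]
\end{assumption}

The following bound expresses the effect of a large diffusivity. It is proved in
Section~\ref{sec:density}.

\begin{proposition}\label{prop:density}
Let Assumption \ref{as:lip} hold, and let $n\ge1$ satisfy $n\delta L_b\le1/3$.
Then, for every $x\in\R^d$ and every Borel set $A\subset\R^d$,
\[
Q^n\one_A(x)\le(\pi Tn\delta)^{-d/2}\vol(A).
\]
\end{proposition}

To state the theorem, set
\begin{equation}\label{eq:constants}
\begin{gathered}
\lambda:=4(K+c),\qquad
\theta:=\frac1\pi\Bigl(\frac{2\lambda\vol(B)}{c}\Bigr)^{2/d},\qquad
t_0:=\min\Bigl(\frac1\lambda,\frac1{3L_b}\Bigr),\\
T_0:=\frac{2\theta}{t_0},\qquad
\delta_0:=\min\Bigl(\frac{t_0}{2},\frac{c}{2L_b^2}\Bigr).
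\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lip} and \ref{as:contr} hold, and let
$\delta\in(0,\delta_0]$ and $T\ge T_0$. Define $\rho$ by \eqref{eq:rho} with
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\lambda\delta T}{2}\sum_{k=0}^{n-1}Q^k\one_B,
\qquad n:=\Bigl\lceil\frac{\theta}{\delta T}\Bigr\rceil .
\end{equation}
Then $0\le\kappa\le T/2$ and, with $h=c$,
\begin{equation}\label{eq:contraction}
\W_{1,\rho}(\mu Q,\nu Q)\le(1-h\delta)\,\W_{1,\rho}(\mu,\nu)
\qquad\text{for all }\mu,\nu\in\mathcal P(\R^d).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, let
$M:=(1+\lambda\theta/T+\lambda\delta)^{1/2}\le\sqrt2$. Then, for all $k\ge1$ and
$\mu,\nu\in\mathcal P(\R^d)$,
\[
\W_2(\mu Q^k,\nu Q^k)\le M\Bigl(1-\frac{c\delta}{2}\Bigr)^k\W_2(\mu,\nu).
\]
\end{corollary}

\begin{remark}
The rate in \cite{LMM} is at most $c/2$, and the explicit bound on the step size
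given there includes the condition
\begin{equation}\label{eq:delta4}
\delta\le\frac{R^2}{8(d+2)T(1+T)}.
\end{equation}
Our $\delta_0$ depends on none of $T$, $R$ and $d$. Moreover,
$\vol(B)\le(2\pi eR^2/d)^{d/2}$ gives
\[
\theta\le\frac{2eR^2}{d}\Bigl(8+\frac{8K}{c}\Bigr)^{2/d}.
\]
Thus $T_0$ is of order $R^2/d$ for fixed $c,K,L_b$, so the favourable dependence
on the dimension found in \cite{M23,LMM} is preserved.
\end{remark}

\subsection{Contraction with compactly supported weights}
Theorem 2.2 of \cite{LMM} is phrased for a specific class of weights, to which
\eqref{eq:kappa} does not belong, and its thresholds are not always comparable
with \eqref{eq:constants}. We therefore prove that formulation as well.

Given $a,L>0$, call $\kappa\in\mathcal C^1(\R^d)$ \emph{admissible} if it is
non-negative, vanishes on $\{|x|\ge R_*\}$ for some $R_*>R$, and satisfies
\begin{equation}\label{eq:admissible}
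\E\,\kappa(x+\sqrt{2\delta T}Z)-\kappa(x)\le
\begin{cases}
-a\delta T&\text{for }|x|\le R,\\
L\delta T&\text{for all }x\in\R^d.
\end{cases}
\end{equation}
These are the properties listed in \cite[Proposition 2.1]{LMM}. One formula
produces such a weight, on a range of step sizes containing \eqref{eq:delta4}.

\begin{proposition}\label{prop:explicit}
Let $a,L>0$ and $\delta T\le R^2/(8d)$. Then
\[
\kappa(x):=\frac{L}{2d}\Bigl(R_*-\sqrt{R^2+|x|^2}\Bigr)_+^2,
\qquad R_*:=\frac{27R}{8}\Bigl(1+\frac aL\Bigr),
\]
is admissible.
\end{proposition}

This function satisfies $\|\kappa\|_\infty\le LR_*^2/(2d)$ and
$\|\nabla\kappa\|_\infty\le LR_*/d$. If $a\ge6L$, then $R_*\le4Ra/L$, and
neither $R_*$ nor these two norms exceed their counterparts in \cite{LMM}.

\begin{theorem}[{\cite[Theorem 2.2]{LMM}}]\label{thm:compact}
Let Assumptions \ref{as:lip} and \ref{as:contr} hold, and let $\kappa$ be any
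admissible weight with $a\ge12K$ and $L\le c/6$. Suppose that $\delta L_b<1$,
that $\delta L_b^2\le\min(c,K)$ and that, with
$\bar R:=(R_*+\delta|b(0)|)/(1-\delta L_b)$,
\[
T\ge\max\Bigl(2\|\kappa\|_\infty,\
\frac{2\|\nabla\kappa\|_\infty}{a}\sup_{|x|\le R}|b(x)|,\
\frac{2\|\nabla\kappa\|_\infty}{L}\sup_{|x|\le\bar R}|b(x)|\Bigr).
\]
Then the cost \eqref{eq:rho} satisfies \eqref{eq:contraction} with
$h=\min(c/2,a/4)$.
\end{theorem}

\subsection{Contraction for interacting particles}
Let $\tilde Q$ be the kernel on $\R^{dN}$ of the system
$\mathbf X_k=(X^1_k,\dots,X^N_k)$ given by
\[
X^i_{k+1}=X^i_k+\delta F(X^i_k)+\delta G_i(\mathbf X_k)
+\sqrt{2\delta T}\,Z^i_{k+1},\qquad 1\le i\le N,
\]
where the $Z^i_k$ are independent standard Gaussian vectors.

\begin{assumption}\label{as:particles}
The map $F$ is $L_F$-Lipschitz and satisfies Assumption \ref{as:contr}. The map
$G=(G_1,\dots,G_N)$ is $L_G$-Lipschitz and, for all $\bx,\by\in\R^{dN}$,
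\[
\sum_{i=1}^N|x^i-y^i|\,|G_i(\bx)-G_i(\by)|\le C_G|\bx-\by|^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:particles}
Let Assumption \ref{as:particles} hold. Take $L_b=L_F+L_G$ in
\eqref{eq:constants}, let $\delta\in(0,\delta_0]$ and $T\ge T_0$, and let $n$
and $M$ be as in Theorem \ref{thm:main} and Corollary \ref{cor:main}. With
$B_i:=\{\bx:x^i\in B\}$, define
\[
\kappa_i:=\frac{\lambda\delta T}{2}\sum_{k=0}^{n-1}\tilde Q^k\one_{B_i},
\qquad
\tilde\rho(\bx,\by):=\sum_{i=1}^N|x^i-y^i|^2
\bigl(T+\kappa_i(\bx)+\kappa_i(\by)\bigr),
\]
and $\tilde h:=M^2(2C_G+2\delta L_FC_G+\delta L_G^2)$. Then, for all
$\mu,\nu\in\mathcal P(\R^{dN})$,
\[
\W_{1,\tilde\rho}(\mu\tilde Q,\nu\tilde Q)
\le\bigl(1-(c-\tilde h)\delta\bigr)\W_{1,\tilde\rho}(\mu,\nu).
\]
\end{theorem}

When $\tilde h<c$, this gives \eqref{eq:weak} for $p=2$ with constants
independent of $N$, in the same way as for one particle. The result is a
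counterpart of \cite[Theorem 2.4]{LMM}. Our weights depend on the whole
configuration, and the growth bound imposed there on each $G_i$ is not needed.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\label{sec:proof}

Assumptions \ref{as:lip} and \ref{as:contr} are in force. It is convenient to
write $V:=1+2\kappa/T$, so that
\[
\rho(x,y)=\tfrac T2|x-y|^2\bigl(V(x)+V(y)\bigr).
\]
We first record the synchronous coupling computation of \cite{M23,LMM}.

\begin{proposition}\label{prop:coupling}
Let $\delta L_b^2\le c$ and $\gamma\ge0$. Suppose that $V:\R^d\to[1,2]$ is Borel
and
\begin{equation}\label{eq:drift}
QV\le V-\gamma\delta\quad\text{on }B,\qquad
QV\le V+c\delta/2\quad\text{outside }B.
\end{equation}
Then \eqref{eq:contraction} holds with
$h=\min(3c/2,\ \gamma/2-2K)-\delta L_b^2$.
\end{proposition}

\begin{proof}
Let $\ell:=1+2K\delta+\delta^2L_b^2$ on $B$ and
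$\ell:=1-2c\delta+\delta^2L_b^2$ outside $B$. Make one step of \eqref{eq:chain}
from $x$ and from $y$ with the same noise. The difference $X_1-Y_1$ is
deterministic, and expanding its square gives
\begin{equation}\label{eq:sync}
|X_1-Y_1|^2\le\min\bigl(\ell(x),\ell(y)\bigr)|x-y|^2 .
\end{equation}
In particular $\ell\ge0$. Since $1\le V\le2$, \eqref{eq:drift} gives
$QV\le(1-\gamma\delta/2)V$ on $B$ and $QV\le(1+c\delta/2)V$ outside $B$. In both
cases, the inequality $(1-u)(1+v)\le1-u+v$ for $u,v\ge0$ yields
\begin{equation}\label{eq:pointwise}
\ell\,QV\le(1-h\delta)V.
\end{equation}
Therefore
\[
\E\rho(X_1,Y_1)\le\tfrac T2|x-y|^2\bigl(\ell(x)QV(x)+\ell(y)QV(y)\bigr)
\le(1-h\delta)\rho(x,y).
\]
If $(x,y)$ is drawn from a coupling of $\mu$ and $\nu$, then $(X_1,Y_1)$ couples
$\mu Q$ and $\nu Q$. Integrating and taking the infimum gives
\eqref{eq:contraction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
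Here $V=1+\lambda\delta\sum_{k<n}Q^k\one_B$. We have
$n\delta\le\theta/T+\delta\le t_0$, so $1\le V\le1+\lambda n\delta\le2$ and
Proposition \ref{prop:density} applies. As $Tn\delta\ge\theta$, it gives
\[
Q^n\one_B\le(\pi\theta)^{-d/2}\vol(B)=\frac{c}{2\lambda}.
\]
Hence, by \eqref{eq:telescope},
\[
QV-V=\lambda\delta\,(Q^n\one_B-\one_B)\le c\delta/2-\lambda\delta\one_B .
\]
This is \eqref{eq:drift} with $\gamma=4K+7c/2$, and Proposition
\ref{prop:coupling} gives the rate $3c/2-\delta L_b^2\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Since $1\le V\le M^2$, we have $T\W_2^2\le\W_{1,\rho}\le M^2T\W_2^2$. Iterate
\eqref{eq:contraction}, take square roots, and use
$\sqrt{1-c\delta}\le1-c\delta/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:density}}\label{sec:density}

Much finer density estimates are known for diffusions, see e.g.\ \cite{MPZ}. For
our crude bound it is enough to shift the noise linearly in time, a device
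familiar from shift Harnack inequalities \cite{Wang}: changing the total noise
by $v$ in this way moves $X_n$ by at least $|v|/2$.

\begin{proof}
Let $S_k:=\sqrt{2\delta T}(Z_1+\dots+Z_k)$ and $\beta_k:=S_k-\frac knS_n$ for
$0\le k\le n$. The bridge $\beta$ and the endpoint $S_n$ are jointly Gaussian
and uncorrelated, hence independent. The density of $S_n$ is at most
$(4\pi Tn\delta)^{-d/2}$.

Fix $\beta$. The chain started at $x$ is $X_k=\Phi_k(S_n)$, where the continuous
maps $\Phi_k$ are defined recursively by
\[
\Phi_k(s)=x+\delta\sum_{j=0}^{k-1}b(\Phi_j(s))+\beta_k+\frac kn\,s .
\]
For $s,v\in\R^d$, put $D_k:=\Phi_k(s+v)-\Phi_k(s)$ and
$m:=\max_{k\le n}|D_k-\frac knv|$. Then
\[
m\le n\delta L_b\max_{j\le n}|D_j|\le\tfrac13(m+|v|),
\]
so that
\begin{equation}\label{eq:shift}
|D_n-v|\le m\le|v|/2 .
\end{equation}
Thus $|D_n|\ge|v|/2$, which means that $\Phi_n$ has a $2$-Lipschitz inverse on
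its range. A $2$-Lipschitz map multiplies volumes by at most $2^d$, and so
\[
\mathbb P(X_n\in A\mid\beta)
\le(4\pi Tn\delta)^{-d/2}\vol\bigl(\Phi_n^{-1}(A)\bigr)
\le(\pi Tn\delta)^{-d/2}\vol(A).
\]
Averaging over $\beta$ completes the proof.
\end{proof}

\section{Proofs of Proposition \ref{prop:explicit} and Theorem
\ref{thm:compact}}\label{sec:compact}

Both bounds in \eqref{eq:admissible} will come from one inequality, with no tail
estimate.

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
Clearly $\kappa$ is non-negative, is $\mathcal C^1$, and vanishes for
$|x|\ge R_*$. Write $r(y):=\sqrt{R^2+|y|^2}$ and $\tau:=\delta T$. Fix $x$ and
let $\xi_s:=x+\sqrt{2s}Z$. The function $r$ is smooth with bounded first and
second derivatives, and
\[
\Delta r(y)=\frac{dR^2+(d-1)|y|^2}{r(y)^3}\ge\frac{dR^2}{r(y)^3},
\qquad \E\bigl[r(\xi_s)^2\bigr]=r(x)^2+2ds .
\]
The heat equation and Jensen's inequality for $z\mapsto z^{-3/2}$ give
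\[
g:=\E\,r(\xi_\tau)-r(x)=\int_0^\tau\E\,\Delta r(\xi_s)\,\mathrm ds
\ge\frac{dR^2\tau}{(r(x)^2+2d\tau)^{3/2}}>0.
\]
Let $u:=\max(R_*,r(x))$. Then $\kappa\le\frac L{2d}(u-r)^2$ everywhere, with
equality at $x$. Expanding the square, we find
\[
\E\,\kappa(\xi_\tau)-\kappa(x)\le\frac{L}{2d}(2d\tau-2ug)
\le L\tau-\frac{LR_*}{d}\,g .
\]
The right-hand side is always at most $L\tau$. If $|x|\le R$, then
$r(x)^2+2d\tau\le9R^2/4$, so $g\ge8d\tau/(27R)$ and the right-hand side is at
most $-a\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Since \eqref{eq:admissible} does not involve the drift, we add it as in
\cite[Proposition 3.1]{LMM}. For every $x$,
\[
Q\kappa(x)\le\E\,\kappa(x+\sqrt{2\delta T}Z)
+\delta\|\nabla\kappa\|_\infty|b(x)| .
\]
The last term is at most $a\delta T/2$ on $B$, and at most $L\delta T/2$ when
$|x|\le\bar R$. When $|x|>\bar R$, we have
$|x+\delta b(x)|\ge(1-\delta L_b)|x|-\delta|b(0)|\ge R_*$, so
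\eqref{eq:admissible} at the point $x+\delta b(x)$ gives
$Q\kappa(x)\le L\delta T$.

Consequently $V=1+2\kappa/T$, which takes values in $[1,2]$, satisfies
$QV\le V-a\delta$ on $B$ and $QV\le V+3L\delta\le V+c\delta/2$ everywhere.
Proposition \ref{prop:coupling} with $\gamma=a$ gives a rate of at least
$\min(c/2,\ a/2-3K)\ge\min(c/2,a/4)$.
\end{proof}

\section{Proof of Theorem \ref{thm:particles}}\label{sec:particles}

\begin{proof}
The drift of the whole system is $L_b$-Lipschitz on $\R^{dN}$. Fix $i$ and
repeat Section \ref{sec:density}, conditioning on the bridge of particle $i$ and
on all the noise of the other particles. The shift $v$ now lies in the $i$-th
block of $\R^{dN}$, so \eqref{eq:shift} shows that the $i$-th block of $D_n$ has
norm at least $|v|/2$. The same volume bound in $\R^d$ then gives
$\tilde Q^n\one_{B_i}\le(\pi Tn\delta)^{-d/2}\vol(B)\le c/(2\lambda)$.

As in the proof of Theorem \ref{thm:main}, it follows that
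$V_i:=1+2\kappa_i/T$ satisfies $1\le V_i\le M^2\le2$ and
$\tilde QV_i-V_i\le c\delta/2-\lambda\delta\one_{B_i}$. The computation leading
to \eqref{eq:pointwise} gives
\[
\ell(x^i)\,\tilde QV_i(\bx)\le(1-c\delta)V_i(\bx).
\]

Now make one step from $\bx$ and $\by$ with the same noise. By \eqref{eq:sync}
for the drift $F$,
\[
|X_1^i-Y_1^i|^2\le\min\bigl(\ell(x^i),\ell(y^i)\bigr)|x^i-y^i|^2+e_i,
\]
where
\[
e_i:=2\delta(1+\delta L_F)|x^i-y^i|\,|G_i(\bx)-G_i(\by)|
+\delta^2|G_i(\bx)-G_i(\by)|^2 .
\]
Assumption \ref{as:particles} gives $M^2\sum_ie_i\le\tilde h\delta|\bx-\by|^2$.
Since $T|\bx-\by|^2\le\tilde\rho(\bx,\by)$, we obtain
\[
\E\tilde\rho(\mathbf X_1,\mathbf Y_1)
\le(1-c\delta)\tilde\rho(\bx,\by)+TM^2\sum_{i=1}^Ne_i
\le\bigl(1-(c-\tilde h)\delta\bigr)\tilde\rho(\bx,\by).
\]
It remains to integrate against a coupling of $\mu$ and $\nu$ and to take the
infimum.
\end{proof}

\end{document}
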